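# Exact Implicit Bias in Matrix Sensing: The Critical Initialization Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a factorization $UU^\top$ is said to be implicitly biased towards low rank. We determine the initialization ranks at which this bias can be exact. Let the planted $d\times d$ matrix have rank $r$, let the initialization have rank $p>r$, and suppose that the number of measurements satisfies
$$m<rd-\frac{r(r-1)}2+\frac{(p-r)(p-r+3)}2 .$$
For almost every sensing operator, dense or rank-one, and almost every initialization of any norm, the flow does not converge to the planted matrix unless no other positive semi-definite matrix fits the data. The bound is sharp to a single measurement: once it fails, an open set of operators displays an exact bias. At full rank we describe every trajectory, and its limit has the *largest* rank among all solutions. For Gaussian measurements, this yields the phase transition of the full-rank flow at every planted rank.

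## 1 Introduction

Matrix sensing is a standard test of the idea that a training algorithm can supply the regularization that its loss lacks. A positive semi-definite (PSD) matrix $X^\natural\in\mathbb R^{d\times d}$ of rank $r$ is observed through linear measurements $b=\mathcal A(X^\natural)\in\mathbb R^m$, and is estimated by running
$$\dot U=-\tfrac14\nabla\|\mathcal A(UU^\top)-b\|^2. \tag{1}$$
Under restricted isometry, a small initialization brings $UU^\top$ close to $X^\natural$, up to an error that shrinks with the initialization [1, 2, 3].

Eftekhari and Zygalakis [4] asked for more: an algorithm that recovers $X^\natural$ while using the low-rank prior only in its initialization. They observed that the rank $p$ of the initialization matters. They also proved a capture theorem, based on the fact that rank cannot increase along (1).

When $p>r$, however, recovery requires the rank to *drop* in the limit. This must happen if $X^\natural$ is the only PSD matrix that fits the data, but then any method that fits the data succeeds. Does the flow ever shed rank that the data would allow it to keep?

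**Example 1.1 (Keeping and shedding rank).** Let $d=3$, $X^\natural=\operatorname{diag}(1,0,0)$ and
$$\mathcal A(X)=(X_{11},\,X_{12},\,X_{13},\,X_{23},\,X_{22}-X_{33}).$$
The PSD matrices that fit the data are $\operatorname{diag}(1,c,c)$ with $c\ge0$. For $UU^\top=\operatorname{diag}(1,x,z)$, the flow reads $\dot x=-2(x-z)x$ and $\dot z=2(x-z)z$.

The product $xz$ is conserved. Hence a rank-three initialization of this form has a rank-three limit, however small $x$ and $z$ are. With the rank-two initialization $z=0$, we instead get $x(t)\sim 1/(2t)$, and $X^\natural$ is recovered exactly.

A general operator does not preserve the determinant. Nevertheless, we will see that the example reflects a general law.

### 1.1 Contributions

Call a PSD matrix that fits the data an *interpolant*. We say that $\mathcal A$ has an *exact implicit bias at rank $p$* if $X^\natural$ is not the only interpolant and yet $UU^\top\to X^\natural$ for a set of initializations of positive measure in $\mathbb R^{d\times p}$.

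**Theorem 1.2 (Main result, simplified).** Let $r<p\le d$ and $m<d(d+1)/2$, and set
$$m_p:=rd-\frac{r(r-1)}2+\frac{(p-r)(p-r+3)}2 .$$

1. If $m<m_p$, almost every operator has no exact implicit bias at rank $p$.
2. If $m\ge m_p$, a nonempty open set of operators has an exact implicit bias at rank $p$.
3. For almost every operator, the flow from *every* full-rank initialization converges to an interpolant of maximal rank.

Three features of this result are worth noting.

- It holds in every dimension and involves no isometry constant, condition number or initialization norm. Items 1 and 3 also cover rank-one measurements, and hence phase retrieval and quadratic networks.
- It separates the roles of norm and rank. Above the critical rank, which is roughly $r+\sqrt{2(m-rd)}$, a smaller norm may reduce the test error but cannot remove it.
- Restricted injectivity, which drives the theorem of [4], is not necessary. In item 2 the flow can select $X^\natural$ even though wrong interpolants of rank $p$ lie arbitrarily close to it.

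## 2 Objective and Assumptions

Let $\mathbb S^d$ be the space of symmetric matrices, of dimension $N=d(d+1)/2$. All norms are Euclidean or Frobenius. Fix $1\le r<d$, put $n=d-r$, and choose an orthonormal basis in which
$$X^\natural=\operatorname{diag}(\Lambda,0),\qquad 0\prec\Lambda\in\mathbb S^r .$$
From now on, the subscripts $1,2$ refer to these two blocks. For $\Xi\in\mathbb S^n$ write $\iota(\Xi)=\operatorname{diag}(0,\Xi)$, and let
$$T=\{E\in\mathbb S^d:E_{22}=0\},\qquad D=\dim T=rd-r(r-1)/2 .$$
A symmetric matrix $S$ is orthogonal to $T$ if and only if $SX^\natural=0$.

The operator is $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$, where $m<N$ throughout. The set of interpolants is
$$\mathcal F=\{X\succeq0:\mathcal A(X)=b\}.$$
We consider *dense* operators, with $A_i\in\mathbb S^d$, and *rank-one* operators, with $A_i=a_ia_i^\top$ and $m\ge d$. "Almost every" refers to Lebesgue measure on the $A_i$ or the $a_i$, with $X^\natural$ fixed.

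For $r<p\le d$, let $U_0\in\mathbb R^{d\times p}$ have rank $p$. The flow (1) is
$$\dot U=-SU,\qquad X=UU^\top,\quad y=\mathcal A(X)-b,\quad S=\mathcal A^*(y). \tag{flow}$$
Since $\dot X=-SX-XS$, a wider factor of rank $p$ gives the same dynamics. Our objective is to understand the basin
$$\mathcal R_p=\{U_0\in\mathbb R^{d\times p}:\operatorname{rank}U_0=p,\ X(t)\to X^\natural\}.$$
We write $q=p-r$ and $k=m-D$, so that $m<m_p$ means $k<q(q+3)/2$.

**Definition 2.1.** A PSD matrix $X$ is *regular* if $\mathcal A^*(z)X=0$ implies $z=0$. A matrix $E\in\mathbb S^d$ is a *critical direction* if $\bar S=\mathcal A^*\mathcal A(E)$ satisfies
$$0\ne E_{22}\succeq0,\qquad \bar SX^\natural=0,\qquad \bar S_{22}E_{22}=\tfrac12E_{22}. \tag{2}$$

## 3 Main Result

We first collect the properties of $\mathcal A$ that we need.

**Assumption 3.1.**

(i) The restriction of $\mathcal A$ to $T$ has rank $\min(m,D)$.

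(ii) Every matrix in $\mathcal F\setminus\{X^\natural\}$ is regular, and so is every nonzero PSD matrix in $\ker\mathcal A$.

(iii) Let $E\in\ker\mathcal A$ with $0\ne E_{22}\succeq0$. If $\mathcal A^*(z)X^\natural=0$ and $\mathcal A^*(z)_{22}E_{22}=0$, then $z=0$.

(iv) There are finitely many critical directions.

**Proposition 3.2.** Almost every dense operator, and almost every rank-one operator, satisfies Assumption 3.1.

**Theorem 3.3 (Critical initialization rank).**

(i) Let $m<m_p$ and let Assumption 3.1 hold. If $\mathcal F\neq\{X^\natural\}$, then $\mathcal R_p$ has measure zero. In any case, $X(t)$ has a limit $X_\infty$, and for almost every $U_0$,
$$X_\infty\in\mathcal F\quad\Longrightarrow\quad \operatorname{rank}X_\infty=\min\Big(p,\ \max_{X\in\mathcal F}\operatorname{rank}X\Big).$$

(ii) Let $m\ge m_p$. There is a nonempty open set of dense operators for which $\mathcal F\ne\{X^\natural\}$ and $\mathcal R_p$ has nonempty interior. If $m<pd-p(p-1)/2$, the set can be chosen so that $X^\natural$ is also a limit of interpolants of rank $p$.

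(iii) Let $m\ge pd-p(p-1)/2$ and let Assumption 3.1 hold. Then $\mathcal R_p$ contains every rank-$p$ initialization with $U_0U_0^\top$ sufficiently close to $X^\natural$.

At full rank there are no exceptional initializations.

**Theorem 3.4 (Full-rank initialization).** Let Assumption 3.1 hold, and let $U_0\in\mathbb R^{d\times d}$ be any invertible matrix.

(i) If $\mathcal F\ne\{X^\natural\}$, then $X(t)$ converges exponentially fast to a positive definite interpolant.

(ii) If $\mathcal F=\{X^\natural\}$, then $t\,(X(t)-X^\natural)\to E^\star$, where $E^\star$ is the unique solution of
$$\min_{E\in\mathbb S^d}\ \phi(E):=\|\mathcal A(E)\|^2-\operatorname{tr}E_{22}\quad\text{subject to}\quad E_{22}\succeq0 . \tag{3}$$

Theorem 1.2 follows from these two theorems and Proposition 3.2.

**Remark 3.5 (Proof outline).** Near $X^\natural$, the surplus columns form a matrix $w\in\mathbb R^{n\times q}$ that follows, to leading order, the gradient flow of a quartic form $h$. The direction $w/\|w\|$ descends $h$ on the unit sphere.

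If the direction tends to a zero of $h$, the residual vanishes before $w$ does, and the flow stops at a wrong interpolant. Recovery therefore requires the direction to get stuck at a positive value of $h$. When $m<m_p$, any such point is either a strict saddle or a certificate that $\mathcal F=\{X^\natural\}$. When $m\ge m_p$, it can be a spurious local minimum, which then produces an exact bias.

**Remark 3.6 (Regularity).** Regularity is the constraint qualification that [4] assumes at all interpolants of bounded norm. We do not assume it at $X^\natural$, where it fails as soon as $m>D$. Lemma B.1 shows that this failure is necessary for recovery from rank $p>r$.

**Remark 3.7 (Direction of approach).** The matrix $E^\star$ does not depend on the initialization. By optimizing the scale in (3), we see that it *maximizes* $\operatorname{tr}E_{22}/\|\mathcal A(E)\|$ subject to $E_{22}\succeq0$. Thus a successful full-rank flow arrives along the direction with the most spurious trace per unit of residual.

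**Remark 3.8 (Scope).** We do not cover operators that violate Assumption 3.1, as those of matrix completion may. Theorem 3.3(ii) gives a positive probability for Gaussian operators, but we do not estimate it.

## 4 Related Work

Gunasekar et al. [1] conjectured that small initialization leads to minimal nuclear norm, and Li, Luo and Lyu [5] gave a counterexample. The guarantees in [2, 3] bound the error at a suitable time by a power of the initialization scale. These works concern vanishing initialization and are consistent with ours. As [4] points out, the guarantee of [2] leaves open whether the flow converges to $X^\natural$. Theorem 3.4 settles this for almost every operator.

Positivity alone can force $\mathcal F=\{X^\natural\}$; see [6, 7]. Its role in the training of wide quadratic networks is studied in [8]. Rates of order $1/t$ in the overparametrized setting appear in [8, 9, 10].

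Full rank is known to survive in the limit in two special settings. For commuting measurements the flow is explicitly integrable in terms of the residual [1]. For the factorization $UV^\top$, a conservation law protects the rank of the stacked factor [11, Proposition 29]. Neither mechanism is available here.

Martin, Biroli and Bach [12] conjecture a recovery threshold for the unregularized flow with Gaussian measurements, supported by numerical evidence. Section 5 determines the threshold rigorously at full width, with $t\to\infty$ taken at fixed $d$.

Several ingredients of our proofs have precedents.

- Finding negative curvature by counting dimensions is due to Boumal, Voroninski and Bandeira [13]. The sharper count $q(q+3)/2$ is due to Waldspurger and Waters [14]. Those works concern spurious points of factorized semi-definite programs. Here the same count decides which *global* minimizer the flow selects.
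- Polar coordinates at a degenerate limit are classical in the study of gradient flows [15, 16].
- Avoidance of strict saddles follows the argument of [17].
- Proposition 3.2 is in the spirit of [18], although our right-hand side $b$ is not generic.

## 5 A Phase Transition for Matrix Sensing

Our results turn exact recovery by the full-rank flow into a question of convex geometry, which can be answered for Gaussian measurements.

**Corollary 5.1.** Let the $A_i$ be independent standard Gaussian vectors in the Euclidean space $\mathbb S^d$. For $\eta\in(0,1)$, set
$$m^\star=\frac{d(d+1)}2-\frac{(d-r)(d-r+1)}4,\qquad a=\sqrt{8N\log(4/\eta)} .$$
Each of the following holds with probability at least $1-\eta$.

1. If $m\ge m^\star+a$, the flow recovers $X^\natural$ from every invertible initialization.
2. If $m\le m^\star-a$, it recovers $X^\natural$ from no invertible initialization. Moreover, $\mathcal R_p$ has measure zero for every $p\ge r+(d-r)/\sqrt2$.

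*Proof.* Assumption 3.1 holds almost surely. Let $\mathcal C=\{E:E_{22}\succeq0\}$.

If $\ker\mathcal A\cap\mathcal C=\{0\}$, then $\mathcal F=\{X^\natural\}$. Conversely, suppose that $\mathcal F=\{X^\natural\}$. By Theorem 3.4, problem (3) has a unique solution. Adding an element of $\ker\mathcal A\cap\mathcal C$ to it does not increase $\phi$, so this element is zero.

The PSD cone is self-dual, so $\mathcal C$ has statistical dimension $D+n(n+1)/4=m^\star$. By [19, Theorem I], a uniformly random subspace of codimension $m$ meets $\mathcal C$ nontrivially with probability at most $\eta$ in case 1, and at least $1-\eta$ in case 2.

Now apply Theorems 3.3 and 3.4. In case 2, $q\ge n/\sqrt2$ gives $k<n(n+1)/4<q(q+3)/2$. ∎

Even for $r=1$, exact recovery from a full-rank initialization thus takes about $d^2/4$ Gaussian measurements, whatever the initialization norm. This also explains why the restart scheme of [4] must lower the rank, and not only the norm, if it is to be exact.

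## A Geometry of the Set $\mathcal F$

This appendix proves Proposition 3.2. Let $\zeta$ denote the parameters $(A_i)$ or $(a_i)$. We use two standard facts from semi-algebraic geometry [20].

- A smooth semi-algebraic function on a semi-algebraic manifold has finitely many critical values.
- Suppose that a semi-algebraic system has a solution for a set of $\zeta$ of positive measure. Then, on some open set of $\zeta$, a solution can be chosen as a $C^1$ function of $\zeta$, with all matrices involved having constant rank.

We write $\delta$ for a first-order variation in $\zeta$. If a symmetric matrix $Y(\zeta)$ has constant rank, then $\delta Y=HY+YH^\top$ for some $H$. Hence, for symmetric $M$,
$$MY=0\quad\Longrightarrow\quad\langle M,\delta Y\rangle=0. \tag{4}$$

In the rank-one case, we discard a null set so that any $d$ of the $a_i$ are independent and $X^\natural a_i\ne0$ for all $i$.

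**Lemma A.1.** Let $z\ne0$ and $\Delta\in\mathbb S^d$. Suppose that $\sum_i z_i\langle\delta A_i,\Delta\rangle=0$ for every variation. In the dense case, $\Delta=0$. In the rank-one case, $\mathcal A^*(z)\Delta=0$, and $\Delta=0$ provided that $\mathcal A^*(z)X^\natural=0$.

*Proof.* The dense case is immediate. In the rank-one case, $z_i\Delta a_i=0$ for all $i$, which gives $\mathcal A^*(z)\Delta=0$.

Suppose that $\sum_i z_ia_i(X^\natural a_i)^\top=0$. Then the vectors $a_i$ with $z_i\ne0$ are dependent. There are thus more than $d$ of them, so they span $\mathbb R^d$ and $\Delta=0$. ∎

We now verify the four parts of Assumption 3.1.

**(i)** Both families of sensing matrices span $\mathbb S^d$, so some choice of $\zeta$ gives maximal rank on $T$. The exceptions form a proper algebraic set.

**(ii)** Suppose that the first assertion fails on a set of positive measure. Choose $C^1$ functions $X\in\mathcal F\setminus\{X^\natural\}$ and $z\ne0$ with $\mathcal A^*(z)X=0$, and put $\Delta=X-X^\natural$. Differentiating $\mathcal A(\Delta)=0$ and pairing with $z$ gives
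$$\sum_i z_i\langle\delta A_i,\Delta\rangle=-\langle\mathcal A^*(z),\delta\Delta\rangle=0, \tag{5}$$
by (4). In the rank-one case, Lemma A.1 first gives $\mathcal A^*(z)\Delta=0$, and hence $\mathcal A^*(z)X^\natural=0$. In both cases it then gives $\Delta=0$, a contradiction.

For dense operators, the second assertion follows in the same way, with $\Delta$ the PSD element of the kernel. For rank-one operators there is no such element, since the $a_i$ span $\mathbb R^d$.

**(iii)** If this fails on a set of positive measure, choose a violating pair $(E,z)$ of class $C^1$. Since $\mathcal A^*(z)\perp T$, (4) gives
$$\langle\mathcal A^*(z),\delta E\rangle=\langle\mathcal A^*(z)_{22},\delta E_{22}\rangle=0 .$$
Thus (5) holds with $\Delta=E$, and Lemma A.1 gives $E=0$, a contradiction.

**(iv)** At a critical direction, $\nabla\phi(E)=2\iota(\bar S_{22}-\frac12I)$. By (2) and (4), $E$ is a critical point of $\phi$ on the manifold where $E_{22}$ is PSD of fixed rank. So $\phi$ takes finitely many values on the critical directions.

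If there are infinitely many critical directions, then two distinct ones, $E$ and $E'$, have the same value of $\phi$, and $z=\mathcal A(E)$ and $z'=\mathcal A(E')$ have the same sign pattern. Suppose that this happens on a set of positive measure, and choose such a pair of class $C^1$. Differentiate $\phi(E)=\phi(E')$. The variations of $E$ and $E'$ do not contribute, so
$$\sum_i z_i\langle\delta A_i,E\rangle=\sum_i z_i'\langle\delta A_i,E'\rangle .$$
Rescaling a single $A_i$ gives $z_i^2=z_i'^2$, and therefore $z=z'$. By (2), $z\ne0$ and $\mathcal A^*(z)X^\natural=0$. Lemma A.1 now gives $E=E'$, a contradiction. ∎

We also record a consequence of regularity.

**Lemma A.2.** Under Assumption 3.1, either $\mathcal F=\{X^\natural\}$ or $\mathcal F$ contains a positive definite matrix.

*Proof.* Let $X\in\mathcal F\setminus\{X^\natural\}$. By regularity, $H\mapsto\mathcal A((I+H)X(I+H)^\top)$ is a submersion at $H=0$. For small $\epsilon>0$, the implicit function theorem gives a small $H$ with $(I+H)(X+\epsilon I)(I+H)^\top\in\mathcal F$. ∎

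## B Proof of Theorems 3.3(i) and 3.4

Assumption 3.1 is in force in this appendix. We need four lemmas, proved in Appendices C–E.

**Lemma B.1 (Convergence).** The flow preserves rank at finite times and converges to a stationary point. If $\int_0^\infty\|y\|\,dt<\infty$, then $X_\infty$ has rank $p$. If $X_\infty$ is a regular interpolant, then $y$ and $X-X_\infty$ decay exponentially, and so $X_\infty$ has rank $p$.

**Lemma B.2 (Growth).** Let $W(t)$ be square and invertible, with $\dot W=-\kappa(t)(M+o(1))W$. Suppose that $M$ is symmetric, $\kappa>0$ and $\int^\infty\kappa=\infty$. Then
$$\log\|W(t)\|\ge-(\lambda_{\min}(M)+o(1))\int^t\kappa .$$

**Lemma B.3 (Direction of approach).** If $U_0\in\mathcal R_p$, then $m>D$ and $t(X(t)-X^\natural)$ converges to a critical direction $E$.

**Lemma B.4 (Stable directions).** Let $m<m_p$. For almost every $U_0\in\mathcal R_p$, and for every $U_0\in\mathcal R_p$ if $p=d$, the matrix $\bar S=\mathcal A^*\mathcal A(E)$ satisfies $\bar S_{22}\succeq\frac12I$.

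Note that $m<m_d$ always holds, because $k<n(n+1)/2$.

Suppose that the conclusion of Lemma B.4 holds for one trajectory. Then $\bar S=\iota(\bar S_{22})$ lies in the range of $\mathcal A^*$, so every $X\in\mathcal F$ satisfies
$$\langle\bar S_{22},X_{22}\rangle=\langle\bar S,X^\natural\rangle=0 .$$
Hence $X_{22}=0$, and $X-X^\natural\in T\cap\ker\mathcal A=\{0\}$. We conclude that
$$\bar S_{22}\succeq\tfrac12I\quad\Longrightarrow\quad\mathcal F=\{X^\natural\}. \tag{6}$$

**Proof of Theorem 3.3(i).** The limit exists by Lemma B.1. If $\mathcal F=\{X^\natural\}$, the rank formula is trivial.

Otherwise, $\mathcal R_p$ is null by Lemma B.4 and (6). Outside $\mathcal R_p$, a limit in $\mathcal F$ is regular and has rank $p$ by Lemma B.1. The maximal rank in $\mathcal F$ is $d$ by Lemma A.2. ∎

**Proof of Theorem 3.4.** Since $U(t)$ is bounded, Lemma B.2 with $\kappa=1$ gives $S_\infty\succeq0$. Stationarity gives $S_\infty X_\infty=0$. Therefore
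$$\|y_\infty\|^2=\langle S_\infty,X_\infty-X^\natural\rangle\le0,$$
and $X_\infty\in\mathcal F$.

If $\mathcal F\ne\{X^\natural\}$, then $X_\infty\ne X^\natural$ by Lemma B.4 and (6). The limit is then regular, and Lemma B.1 proves (i).

If $\mathcal F=\{X^\natural\}$, Lemmas B.3 and B.4 give a limit direction that satisfies (2) and $\bar S_{22}\succeq\frac12I$. These are the optimality conditions of the strictly feasible convex problem (3). Its value is negative, so all its solutions have $E_{22}\neq0$ and are critical directions. The solution set is thus convex and finite, and hence a single point. ∎

## C Proof of Lemmas B.1 and B.2

**Lemma B.1.** We may assume that $y\ne0$, since otherwise the flow is stationary. Then
$$\frac d{dt}\|y\|=-\frac{2\|SU\|^2}{\|y\|}. \tag{7}$$

There is $R$ such that $\|\mathcal A^*(z)U\|\ge\|z\|$ for all $z$ whenever $\|U\|\ge R$ and $\|y\|\le\|y(0)\|$. Otherwise, along a violating sequence with $\|U\|\to\infty$, a limit point of $UU^\top/\|U\|^2$ would be a nonzero PSD element of $\ker\mathcal A$ that is not regular.

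Outside the ball of radius $R$, (7) therefore gives $\frac d{dt}\|y\|\le-2\|\dot U\|$. The trajectory has finite length there, so it is bounded. A bounded gradient trajectory of an analytic function converges to a stationary point [21].

For every vector $u$, the equation $\dot U=-SU$ gives
$$\|U(t)u\|\ge\|U_0u\|\exp\Big(-\int_0^t\|S\|\Big),$$
which proves the first two claims about rank. If the limit is regular, then $\|SU\|\ge c\|y\|$ for large $t$ and some $c>0$. By (7), $y$ decays exponentially, and hence so does $\dot U$. ∎

**Lemma B.2.** Let $\Pi$ project onto the lowest eigenspace of $M$, and consider a vector solution $u(t)$ of the same equation. If $\Pi\ne I$, let $\gamma>0$ be the gap to the next eigenvalue. Whenever $\|\Pi u\|=\|(I-\Pi)u\|\neq0$,
$$\frac d{dt}\big(\|\Pi u\|^2-\|(I-\Pi)u\|^2\big)\ge2\kappa(\gamma-o(1))\|\Pi u\|^2 .$$
So the cone $\{\|(I-\Pi)u\|\le\|\Pi u\|\}$ is forward invariant after some time $t_0$. Inside it,
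$$\frac d{dt}\log\|\Pi u\|=-\kappa(\lambda_{\min}(M)+o(1)).$$
Since $W(t_0)$ is invertible, some nonzero solution $W(t)u_0$ lies in this cone at time $t_0$. ∎

## D Proof of Lemma B.3

If $m\le D$, then $\mathcal A(T)=\mathbb R^m$, so $X^\natural$ is regular and $\mathcal R_p$ is empty by Lemma B.1. We may therefore suppose that $m>D$ and that $\mathcal A$ is injective on $T$. Section D.1 uses nothing else about $\mathcal A$.

### D.1 The flow near the planted matrix

For $\Xi\in\mathbb S^n$, let $\mathcal E(\Xi)$ minimize $\|\mathcal A(E)\|$ subject to $E_{22}=\Xi$. The map $\mathcal E$ is linear. Define
$$\mathcal B=\mathcal A\circ\mathcal E,\qquad h(w)=\tfrac14\|\mathcal B(ww^\top)\|^2\quad(w\in\mathbb R^{n\times q}).$$
The range of $\mathcal B$ is orthogonal to $\mathcal A(T)$. Consequently,
$$\operatorname{rank}\mathcal B\le k,\qquad \mathcal A^*\mathcal B=\iota\circ\mathcal B^*\mathcal B,\qquad\nabla h(w)=\mathcal B^*\mathcal B(ww^\top)\,w .$$
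The critical directions are exactly the matrices $\mathcal E(\Xi)$ with $0\ne\Xi\succeq0$ and $\mathcal B^*\mathcal B(\Xi)\,\Xi=\frac12\Xi$.

Near $X^\natural$ we use the coordinates
$$Z=\Pi_T(X-X^\natural),\qquad \Xi=X_{22}-KX_{12},\qquad\text{where }K=X_{21}X_{11}^{-1}$$
and $\Pi_T$ is the orthogonal projection onto $T$. With $P=[-K\ \ I]$, we have $PX=[0\ \ \Xi]$ and $\Xi=PXP^\top$. Hence $\dot PXP^\top=0$ and
$$\dot\Xi=P\dot XP^\top=-(S_{22}-KS_{12})\Xi-\Xi(S_{22}-KS_{12})^\top .$$
If $X$ is PSD of rank $p$, then $\Xi$ is PSD of rank $q$. Writing $\Xi=WW^\top$ with $W\in\mathbb R^{n\times q}$ lifts the flow to the analytic system
$$\dot Z=-\Pi_T(SX+XS),\qquad\dot W=-(S_{22}-KS_{12})W, \tag{8}$$
where
$$X=\Psi(Z,W):=X^\natural+Z+\iota\big(WW^\top+Z_{21}(\Lambda+Z_{11})^{-1}Z_{12}\big).$$
Where $W$ has rank $q$, the map $\Psi$ is a submersion into the manifold of PSD matrices of rank $p$.

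The linearization of (8) at the origin is $\dot W=0$, $\dot Z=LZ$, with $L=-\mathcal J\Pi_T\mathcal A^*\mathcal A$ and $\mathcal J(M)=MX^\natural+X^\natural M$. Both $\mathcal J$ and $\Pi_T\mathcal A^*\mathcal A$ are positive definite on $T$, so $L$ has negative eigenvalues. We can thus apply the following standard result [22, Chapter 5].

**Theorem D.1 (Reduction to a center manifold).** Consider a smooth system with linearization $\dot Z=LZ$, $\dot W=0$ at an equilibrium at the origin. Suppose that the eigenvalues of $L$ have negative real parts. Then there is a locally invariant $C^{10}$ graph $Z=\chi(W)$ with $\chi(W)=O(\|W\|^2)$. Moreover, there are local $C^{10}$ coordinates $(v,w)$ in which this graph is $\{v=0\}$, $w=W$ on the graph, and
$$\dot v=(L+F(v,w))v,\qquad\dot w=g(w),$$
with $F$ continuous and $F(0,0)=0$.

In particular, $v$ decays exponentially while the solution stays near the origin.

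On the graph, $S=O(\|W\|^2)$ and $\dot W=O(\|W\|^3)$, so invariance gives $\dot Z=O(\|W\|^4)$. The first equation of (8) then yields
$$\Pi_T\mathcal A^*\mathcal A\big(\chi(W)+\iota(WW^\top)\big)=O(\|W\|^4).$$
Since $\mathcal A$ is injective on $T$, it follows that
$$\Psi(\chi(w),w)=X^\natural+\mathcal E(ww^\top)+O(\|w\|^4),\qquad g(w)=-\nabla h(w)+O(\|w\|^5). \tag{9}$$

Write $w=\rho\theta$ with $\|\theta\|=1$, and change time by $ds=\rho^2dt$. With a prime for $d/ds$ and $\operatorname{grad}$ for the gradient on the sphere,
$$\rho'=-\rho\,\big(4h(\theta)+O(\rho^2)\big),\qquad\theta'=-\operatorname{grad}h(\theta)+O(\rho^2). \tag{10}$$
By Taylor's theorem, this vector field extends across $\rho=0$ as a $C^2$ field. In the original time,
$$\frac d{dt}\rho^{-2}=8h(\theta)+O(\rho^2). \tag{11}$$

### D.2 The limit direction

Let $U_0\in\mathcal R_p$, and lift the trajectory to (8) from a large time onward. If $w$ vanished, it would vanish identically, and $X-X^\natural$ would decay exponentially. The limit would then have rank $p$ by Lemma B.1. So $\rho>0$ and $\rho\to0$.

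By (10), $s\to\infty$, and by (11), $\rho^2\ge c/t$. Thus $v$ is negligible against every power of $\rho$, and (9) gives
$$X-X^\natural=\rho^2\big(\mathcal E(\theta\theta^\top)+o(1)\big),\qquad W=\rho\,(\theta+o(1)). \tag{12}$$

For large $s$, (10) shows that $h(\theta(s))$ can cross a given regular value of $h$ on the sphere only downwards. Regular values are dense, so $h(\theta(s))$ has a limit $h_\infty$.

**Step 1: $h_\infty>0$.** Suppose that $h_\infty=0$. Then $\|y\|=o(\rho^2)$ by (12). We claim that, for some $c>0$ and all large $t$,
$$\|\mathcal A^*(z)U\|^2\ge c\rho^2\|z\|^2\qquad\text{for all }z. \tag{13}$$

If not, there are times $t_j\to\infty$ and unit vectors $z_j\to z$ such that $\theta(t_j)\to\bar\theta$ and $\|\mathcal A^*(z_j)U(t_j)\|=o(\rho(t_j))$. Since $X\to X^\natural$, we get $\mathcal A^*(z)X^\natural=0$. Since $X\succeq\iota(WW^\top)$, we also get $\mathcal A^*(z)_{22}\bar\theta=0$. But $h(\bar\theta)=0$, so $\mathcal E(\bar\theta\bar\theta^\top)\in\ker\mathcal A$. This contradicts Assumption 3.1(iii) and proves (13).

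By (7), (13) and (8), for large $t$,
$$\frac d{dt}\|y\|\le-2c\rho^2\|y\|,\qquad\Big|\frac d{dt}\|W\|^2\Big|\le C\rho^2\|y\| .$$
Both $y$ and $W$ tend to zero. Integrating from $t$ to $\infty$ gives
$$\|W(t)\|^2\le\frac C{2c}\|y(t)\|=o(\rho^2),$$
which contradicts (12).

**Step 2: $\theta$ converges.** We use the Łojasiewicz argument with an error term, as in [23]. By Step 1 and (10), the error in the equation for $\theta$ is $O(e^{-cs})$ for some $c>0$.

Put $\beta=\|\operatorname{grad}h(\theta)\|+e^{-cs}$ and $H=h(\theta)-h_\infty+C_0e^{-2cs}$. For $C_0$ large, $H'\le-\beta^2/4$, so $H$ decreases to zero. The Łojasiewicz inequality [21] gives $\nu\in[\frac12,1)$ such that $|h-h_\infty|^\nu\le C\|\operatorname{grad}h\|$ near the level $h_\infty$. Hence $H^\nu\le C'\beta$, and
$$-(H^{1-\nu})'\ge c'\beta\ge c''\|\theta'\| .$$
So $\theta$ has finite length. It converges to a point $\bar\theta$, which is critical on the sphere. By homogeneity, $\nabla h(\bar\theta)=4h_\infty\bar\theta$.

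**Step 3: the limit is a critical direction.** By (11), $t\rho^2\to1/(8h_\infty)$. Put $\bar w=\bar\theta/\sqrt{8h_\infty}$. Then
$$\sqrt t\,W\to\bar w,\qquad t(X-X^\natural)\to E:=\mathcal E(\bar w\bar w^\top),\qquad\nabla h(\bar w)=\tfrac12\bar w .$$
The last identity shows that $E$ is a critical direction. ∎

## E Proof of Lemma B.4

Let $M=\bar S_{22}-\frac12I$, so that $M\bar w=0$.

**Full rank.** If $p=d$, then $W$ is square and invertible. Since $tS\to\bar S$ and $K\to0$, (8) reads
$$\dot W=-t^{-1}(\bar S_{22}+o(1))W .$$
Also $\|W\|=O(t^{-1/2})$. Lemma B.2 gives $\lambda_{\min}(\bar S_{22})\ge\frac12$.

**General rank.** Suppose that $Mu=-\lambda u$, with $\lambda>0$ and $\|u\|=1$. Then $u^\top\bar w=0$. We show that $\bar\theta$ is a strict saddle of $h$ on the sphere. Up to a positive factor, the Hessian there is
$$Q(V)=\tfrac12\|\mathcal B(\bar wV^\top+V\bar w^\top)\|^2+\langle M,VV^\top\rangle,\qquad\langle V,\bar w\rangle=0 .$$

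If $\bar we=0$ for a unit vector $e$, then $V=ue^\top$ is tangent and $Q(V)=-\lambda$.

Otherwise, $\bar w$ has rank $q$. Consider
$$V=\tfrac12\bar wH+ue^\top,\qquad\Delta=\bar wV^\top+V\bar w^\top,\qquad(H,e)\in\mathbb S^q\times\mathbb R^q .$$
The pairs $(H,e)$ form a space of dimension $q(q+3)/2>k\ge\operatorname{rank}\mathcal B$. So some nonzero pair has $\mathcal B(\Delta)=0$. The corresponding $V$ is tangent, because
$$0=\langle\mathcal B(\bar w\bar w^\top),\mathcal B(\Delta)\rangle=2\langle\bar S_{22}\bar w,V\rangle=\langle\bar w,V\rangle .$$
Moreover, $Q(V)=-\lambda\|e\|^2$.

If $e=0$, then $\Delta=\bar wH\bar w^\top\neq0$, and $\mathcal E(\bar w\bar w^\top+\epsilon\Delta)$ is a critical direction for all small $\epsilon$. This contradicts Assumption 3.1(iv). Hence $Q(V)<0$.

It follows that the linearization of (10) at $(0,\bar\theta)$ has a positive eigenvalue. By the center-stable manifold theorem [24, Theorem III.7], such an equilibrium has a neighborhood in which the points whose forward orbits never leave form a null set.

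Countably many of these neighborhoods cover all such equilibria, and the integer-time maps of (10) are local diffeomorphisms. Therefore the set of $w$ whose orbit converges to any such equilibrium is null. Since the equation for $w$ does not involve $v$, the corresponding set of $(Z,W)$ is null as well.

Finally, $M$ depends only on the trajectory $X(t)$, and not on its lift. Both $\Psi$ and $U\mapsto UU^\top$ are submersions into the rank-$p$ manifold, so the null set of $(Z,W)$ corresponds to a null set of $U$. Pulling this set back by the integer-time maps of the original flow completes the proof. ∎

## F Proof of Theorem 3.3(ii) and (iii)

**Part (iii).** Here $m>D$. Suppose that $h(\theta)=0$ for a unit $\theta$. By Assumption 3.1(iii), $\mathcal A$ maps the space
$$T+\{\iota(\theta V^\top+V\theta^\top):V\in\mathbb R^{n\times q}\}$$
onto $\mathbb R^m$. This space has dimension at most $pd-p(p-1)/2\le m$, and it contains the nonzero kernel element $\mathcal E(\theta\theta^\top)$. This is impossible.

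So $h>0$ on the sphere. By (11) and Theorem D.1, every solution of (8) that starts near the origin converges to it. ∎

**Part (ii).** We have $q(q+3)/2\le k<n(n+1)/2$, and so $n\ge q+1$. Identify $\mathbb R^m$ with $T\times\mathbb R^k$. Every linear map $\mathcal B:\mathbb S^n\to\mathbb R^k$ arises in Section D.1 from the operator $\mathcal A(E)=(\Pi_TE,\mathcal B(E_{22}))$. Note also that $h$ depends continuously on $\mathcal A$, as long as $\mathcal A$ is injective on $T$.

*Step 1: a positive local minimum.* In $\mathbb S^{q+1}$, let
$$C=\frac{\operatorname{diag}(2,\dots,2,1)}{2q+1},\qquad Y=\frac{\operatorname{diag}(1/q,\dots,1/q,-1)}{2q+1}.$$
Then $C+Y=\operatorname{diag}(1,\dots,1,0)/q$. We claim that this is the unique singular matrix of trace one closest to $C$.

Indeed, let $\Theta\in\mathbb S^{q+1}$ have trace one, and let $\Theta u=0$ for a unit vector $u$. Then
$$\frac1{2q+1}\le u^\top Cu=\Big\langle C-\Theta,\ uu^\top-\frac I{q+1}\Big\rangle\le\sqrt{\frac q{q+1}}\,\|C-\Theta\| .$$
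Thus $\|\Theta-C\|\ge\|Y\|$. Equality forces $u=\pm e_{q+1}$ and $\Theta=C+Y$.

For $\Xi\in\mathbb S^n$, let $\Xi_\circ$ be its leading block of size $q+1$, and let $\sigma=\operatorname{tr}\Xi-\operatorname{tr}\Xi_\circ$. Define
$$\mathcal B_0(\Xi)=\Xi_\circ-(\operatorname{tr}\Xi_\circ)\,C+2\sigma Y .$$
Its values are traceless matrices in $\mathbb S^{q+1}$. These form a space of dimension $q(q+3)/2\le k$, which we embed isometrically in $\mathbb R^k$.

Let $\bar\Xi=\operatorname{diag}(C+Y,0)$. Consider a PSD matrix $\Xi$ near $\bar\Xi$, of trace one and rank at most $q$. Put $Y'=\Xi_\circ/(1-\sigma)-C$. The claim gives $\|Y'\|\ge\|Y\|$, and $Y'$ is close to $Y$. Pairing $\mathcal B_0(\Xi)=(1-\sigma)Y'+2\sigma Y$ with $Y'/\|Y'\|$ yields
$$\|\mathcal B_0(\Xi)\|\ge\|Y'\|+\sigma\Big(\frac{2\langle Y,Y'\rangle}{\|Y'\|}-\|Y'\|\Big)\ge\|Y'\|+\frac\sigma2\|Y\|\ge\|Y\| .$$
Equality throughout requires $\sigma=0$ and $Y'=Y$, that is, $\Xi=\bar\Xi$. So $\bar\Xi$ is a strict local minimizer among such matrices, with a positive value.

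*Step 2: an open basin.* For small $\eta>0$, let $\mathcal K$ be the set of unit $\theta$ with $\|\theta\theta^\top-\bar\Xi\|\le\eta$. For the operator $\mathcal A_0$ associated with $\mathcal B_0$, Step 1 gives
$$0<\min_{\mathcal K}h<\min\{h(\theta):\|\theta\|=1,\ \|\theta\theta^\top-\bar\Xi\|=\eta\}.$$
These inequalities persist on an open neighborhood $\mathcal U$ of $\mathcal A_0$.

For $\mathcal A\in\mathcal U$, choose a regular value $c$ of $h$ strictly between the two minima. By (10), the set
$$\{0<\rho<\rho_0,\ \theta\in\mathcal K,\ h(\theta)<c\}$$
is nonempty, open and forward invariant for small $\rho_0$. On it, $\rho\to0$ by (11). By Theorem D.1, a nonempty open set of $(Z,W)$ converges to the origin. Restricting to $\operatorname{rank}W=q$ and applying the submersion $\Psi$, we find that $\mathcal R_p$ has nonempty interior.

*Step 3: other interpolants.* We choose an integer $j$ and a nonzero PSD element of $\ker\mathcal B_0$ of rank at most $j$.

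- If $m<pd-p(p-1)/2$, take $j=q$. Then $k<nq-q(q-1)/2$, which forces $n\ge q+2$. For $u=e_{q+1}+\sqrt q\,e_{q+2}$, we have $\mathcal B_0(uu^\top)=e_{q+1}e_{q+1}^\top-C+2qY=0$.
- Otherwise, take $j=n$ and the kernel element $\operatorname{diag}(C,0)$.

In both cases, the manifold of PSD matrices of rank $j$ in $\mathbb S^n$ has dimension greater than $k$. Choose a point $\Xi_1=W_1W_1^\top$ on it, with $W_1\in\mathbb R^{n\times j}$, close to the kernel element.

A small perturbation $\mathcal B_1$ of $\mathcal B_0$ then annihilates $\Xi_1$ and maps the tangent space at $\Xi_1$ onto $\mathbb R^k$. This is possible because the tangent space modulo $\Xi_1$ has dimension at least $k$. We may arrange that the associated operator $\mathcal A_1$ lies in $\mathcal U$.

Allowing $W$ to have $j$ columns, consider
$$(Z,W)\mapsto\epsilon^{-2}\mathcal A\big(\Psi(\epsilon^2Z,\epsilon W)-X^\natural\big).$$
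This map extends smoothly to $\epsilon=0$, where it equals $\mathcal A(Z+\iota(WW^\top))$. For $\epsilon=0$ and $\mathcal A=\mathcal A_1$, it vanishes at $(0,W_1)$ with a surjective derivative.

By the implicit function theorem, it has a nearby zero, with $\operatorname{rank}W=j$, for all small $\epsilon$ and all $\mathcal A$ near $\mathcal A_1$. Each such operator therefore has interpolants of rank $r+j$ that converge to $X^\natural$ as $\epsilon\to0$. Together with Step 2, this proves part (ii). ∎
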